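# Sharp Limits on Full-State Constraint Enforcement in High-Order Systems with Application to Lyapunov-Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a state-constraint box any controller can keep safe. The plant is a single-input nonlinear system of order $n$ in controller canonical form, with a symmetric bound on every state and no input limit. For all orders and all bounds, an explicit expression gives the logarithm of the viable fraction of the box up to absolute constant factors. For log-convex bounds, it is obtained up to an additive $O(n\ln n)$. In particular, for equal bounds the fraction is
$$\exp\Big(-\frac{7\zeta(3)}{8\pi^2}n^2+O(n\ln n)\Big),\qquad \frac{7\zeta(3)}{8\pi^2}=0.1065\ldots$$
The limit holds even when the model and the disturbance are known. For log-convex bounds, a continuous-time contractive constraint for Lyapunov-based MPC attains it to the same accuracy, without bounds on the matched uncertainty. In contrast, on the unit box and for large $n$, a feasible sublevel set of the usual unweighted sum of integral barrier functionals certifies at most a fraction $\exp(-0.147n^2)$ for regulation to the origin, whatever the virtual controls.

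## I. Introduction

Safety specifications for mechanical systems often limit a position together with several of its derivatives. A guarantee that such limits are respected always refers to a set of initial conditions. Its value therefore depends on how large that set is, and on how large it could have been.

Integral barrier Lyapunov functionals (iBLFs) are a common way to obtain such guarantees under uncertainty [2], [3]. Protoulis and Alexandridis [1] recently combined them with online adaptation and a contractive constraint, forming a robust adaptive Lyapunov-based MPC (RALMPC) scheme for second-order plants. Their Theorems 1 and 2 are stated for every initial state in the constraint box. Their Remarks 1 and 3 propose an extension to higher-order canonical forms, with gains selected by an offline feasibility check. This raises the question of how much of the box such a check, or any replacement for it, can certify.

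The set to be measured is the viability kernel of a constrained integrator chain. Doeser *et al.* [4] characterize invariant sets of integrators and obtain analytical expressions up to order four. Wang *et al.* [5] analyze time-optimal switching under full-state constraints. Haddad and Halder [6] compute the volume of integrator reach sets in every order, but without state constraints. Hellmann *et al.* [7] bound the surviving fraction of states of an autonomous linear system from below, using its modes.

Related questions arise in approximation theory. Landau–Kolmogorov inequalities on the half-line [8], [9] bound one derivative at a time. Borel-type theorems [10] realize prescribed initial derivatives, but allow the bounds to be enlarged by geometric factors. To our knowledge, the dependence of the viable volume on the order has not been determined under full-state constraints.

The contributions are the following:

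- For log-convex bounds, the logarithm of the viable fraction is computed in closed form up to $O(n\ln n)$, uniformly in the bounds (Theorem 1).
- For arbitrary bounds and every order, it is determined up to absolute constant factors (Theorem 2). As a result, half of the box can be viable only if its fastest and slowest time scales differ by a factor of at least $(cn)^{n-2}$, with $c>0$ absolute.
- For log-convex bounds, one ellipsoidal barrier yields a continuous-time contractive constraint that attains the limit of Theorem 1 (Theorem 3). On the unit box, sublevel sets of the unweighted iBLF sum cannot attain it (Theorem 4).

Several tools are classical. Weighted Vandermonde determinants and balayage come from potential theory [11], [12], and the use of Cauchy's determinant to bound a logarithmic energy comes from Coulomb gas theory [13]. Invariant ellipsoids [14] and barriers built on them [15] are also standard.

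Section II formulates the problem. Sections III and IV treat log-convex and arbitrary bounds, respectively. Section V draws the consequences for Lyapunov-based MPC, and Section VI concludes.

## II. Problem Formulation

### A. System Dynamics

Let $n\ge2$ and $m=n-1$. The order-$n$ version of the plant in [1] is
$$\dot x_i=x_{i+1}\quad(i\le m),\qquad \dot x_n=f(x)+bu+F(x)+d(t),\tag{1}$$
where $f$ is the nominal drift, $F$ the unknown drift, and $d$ the disturbance. The state must remain in the box $\mathcal X=\{x:|x_i|<\bar x_i,\ i\le n\}$.

*Assumption 1*: The functions $f,F$ are locally Lipschitz on $\mathbb R^n$, the gain $b>0$ is constant, and $d$ is measurable and bounded. Every measurable, locally bounded input is allowed.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### B. Viability Problem Formulation

Let $\mathcal V$ be the set of initial states from which some input keeps $x(t)\in\mathcal X$ for all $t\ge0$. The input may depend on $F$, $b$ and the entire signal $d$, so no controller is safe outside $\mathcal V$. We seek the *viable fraction* $\phi$ and the *loss* $H$:
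$$\phi=\frac{\operatorname{vol}\mathcal V}{\operatorname{vol}\mathcal X},\qquad H=-\ln\phi .$$

Let $i\mapsto\ln\underline x_i$ be the greatest convex minorant of $i\mapsto\ln\bar x_i$, and put
$$\eta_i=\ln(\bar x_i/\underline x_i)\ge0,\qquad \omega_i=\underline x_{i+1}/\underline x_i .$$
The *frequencies* $\omega_i$ satisfy $\omega_1\le\dots\le\omega_m$. Moreover, $\eta_1=\eta_n=0$, and $\eta_i=0$ whenever $\omega_{i-1}<\omega_i$. Define
$$D=\sum_i\eta_i,\qquad S=\sum_{i<j}\frac{\omega_i}{\omega_j},\qquad E=\frac2{\pi^2}\sum_{i<j}\chi\Big(\frac{\omega_i}{\omega_j}\Big),\qquad \chi(\rho)=\sum_{k\text{ odd}}\frac{\rho^k}{k^3}.\tag{2}$$
With $\beta=\chi(1)/\pi^2=7\zeta(3)/(8\pi^2)$, we have $2S/\pi^2\le E\le2\beta S$.

The bounds are *log-convex* if $\bar x_i^2\le\bar x_{i-1}\bar x_{i+1}$ for $1<i<n$, or equivalently if $D=0$. This is the usual cascade situation, in which each inner loop is at least as fast as the loop around it.

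### C. Preliminaries

Call $y\in\mathcal C^m[0,\infty)$ *admissible* if $y^{(m)}$ is locally Lipschitz and $|y^{(i-1)}(t)|\le\bar x_i$ for all $i\le n$ and $t\ge0$. Let $\mathcal K\subset\mathbb R^m$ be the set of initial vectors $(y(0),\dots,y^{(m-1)}(0))$ of admissible functions. It is bounded, convex and symmetric. Put
$$\Delta=\sup_{\xi^1,\dots,\xi^m\in\mathcal K}\frac{|\det[\xi^1\cdots\xi^m]|}{\bar x_1\cdots\bar x_m}.$$
A *block* of length $\ell$ is an interval $I=\{p,\dots,p+\ell-1\}\subset\{1,\dots,m\}$. We write $\mathcal K_I$ and $H_I$ for the set and the loss belonging to the shorter chain with bounds $\bar x_p,\dots,\bar x_{p+\ell}$.

**Lemma 1.** *Under Assumption 1:*

1. *$\phi=\operatorname{vol}\mathcal K/\prod_{i\le m}2\bar x_i$.*
2. *$\Delta/m!\le\phi\le\Delta$.*
3. *$H\ge\sum_IH_I$ for every family of disjoint blocks.*

*Proof.* Clearly $\mathcal V\subset\mathcal K\times(-\bar x_n,\bar x_n)$. Conversely, let $\xi\in\operatorname{int}\mathcal K$ and $|x_n|<\bar x_n$. Then $\xi$ is the initial vector of some $y$ such that $y/\vartheta$ is admissible for a $\vartheta<1$.

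Let $\kappa_\epsilon$ be the convolution of $e^{-t/\epsilon}$ with $t^{m-1}e^{-t}/(m-1)!$. Its derivatives of order below $m$ vanish at $0$ and are uniformly $O(\epsilon)$. Also $\kappa_\epsilon^{(m)}(0)=1$ and $\kappa_\epsilon^{(m)}=e^{-t/\epsilon}+O(\epsilon)$. Hence $\tilde y=y+(x_n-y^{(m)}(0))\kappa_\epsilon$ starts at $(\xi,x_n)$, and uniformly in $t$,
$$\tilde y^{(m)}(t)=(1-e^{-t/\epsilon})y^{(m)}(t)+e^{-t/\epsilon}x_n+o(1)\quad\text{as }\epsilon\to0.$$
For small $\epsilon$, this trajectory stays in $\mathcal X$. It is produced by $u=(\tilde y^{(n)}-f-F-d)/b$. The boundary of a convex set has measure zero, so 1) follows.

The convex hull of $\pm\xi^1,\dots,\pm\xi^m$ has volume $2^m|\det[\xi^j]|/m!$, which gives the first inequality in 2). For the second, choose points of $\overline{\mathcal K}$ that maximize the determinant. By Cramer's rule, $\mathcal K\subset\{\sum_jt_j\xi^j:|t_j|\le1\}$.

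Finally, the coordinates of a point of $\mathcal K$ indexed by $I$ form a point of $\mathcal K_I$. This gives 3). ∎

*Remark 1*: The fraction $\phi$ is unchanged by rescaling amplitude or time. It is also the viable fraction for $m$ integrators whose measurable input is bounded by $\bar x_n$, because mollification places that viability kernel between $\mathcal K$ and $\overline{\mathcal K}$. Theorems 1 and 2 thus also cover the input-constrained chains of [5] with finite bounds.

## III. Log-Convex Bounds

In this section $D=0$, so $\omega_i=\bar x_{i+1}/\bar x_i$.

### A. Random Pole Placement

For $s\in\mathbb C$, define the weight
$$w(s)=\frac{\bar x_n}{\prod_{j\le m}\max(|s|,\omega_j)}.$$
Then $w(s)|s|^{i-1}\le\bar x_i$ for all $i\le n$. Equality holds if $\omega_{i-1}\le|s|\le\omega_i$, where the missing endpoint is ignored for $i=1$ and $i=n$. The normalized determinant of the $m$ modes $w(s_j)e^{s_jt}$ is
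$$\Phi(s_1,\dots,s_m)=\frac{\prod_{i<j}|s_i-s_j|\,\prod_iw(s_i)}{\bar x_1\cdots\bar x_m}.$$
Since $\bar x_1\cdots\bar x_m=\bar x_n^m/\prod_j\omega_j^j$,
$$\ln\Phi=\sum_{i<j}\ln|s_i-s_j|-\sum_{i,j}\ln\max(|s_i|,\omega_j)+\sum_jj\ln\omega_j.\tag{3}$$

Both sides of Theorem 1 come from one distribution of poles. Let $Z$ be uniform on the unit circle, and let $\mathsf C$ be an independent standard Cauchy variable. Set
$$\Lambda=\begin{cases}Z,&\operatorname{Re}Z\le0,\\ \mathrm i\,(\operatorname{Im}Z+\mathsf C\operatorname{Re}Z),&\operatorname{Re}Z>0.\end{cases}$$
This sweeps the unstable half of the circle onto the imaginary axis. Take independent copies $\Lambda_j$ and put $\lambda_j=\omega_j\Lambda_j$.

Define $g(s)=0$ for $\operatorname{Re}s\le0$. For $\operatorname{Re}s>0$, let $a=\pi/2-\arg s\in(0,\pi)$ and $\rho=\min(|s|,1/|s|)$, and define
$$g(s)=\frac2\pi\sum_{k\text{ odd}}\frac{\rho^k\sin ka}{k^2}.\tag{4}$$

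**Lemma 2.** *The following hold:*

1. *$\mathbb E\ln\Phi(\lambda_1,\dots,\lambda_m)=-E-2\beta m$.*
2. *For all $s_1,\dots,s_m\in\mathbb C$,*
$$\ln\Phi(s_1,\dots,s_m)\le-E+\sum_{i,j}g(s_i/\omega_j)+2m\ln(Cm).$$

*Proof.* Given $Z=z$ with $\operatorname{Re}z>0$, the variable $\Lambda$ has density at most $1/(\pi\operatorname{Re}z)$ on a line. The conditional mean of $|s-\Lambda|^{-1/2}$ is then at most $C(\operatorname{Re}z)^{-1/2}$, which is integrable over the half circle. The left half circle also contributes a bounded amount, so
$$\sup_{s\in\mathbb C}\mathbb E|s-\Lambda|^{-1/2}\le C.\tag{5}$$
Together with $\mathbb E\ln(1+|\Lambda|)<\infty$, this makes all logarithms below integrable.

By Poisson's formula, for $\operatorname{Re}z>0$ the conditional mean of $\ln|s-\Lambda|$ is $\ln|s-z|$ if $\operatorname{Re}s\le0$, and $\ln|s+\bar z|$ otherwise. In the second case, with $a'=\pi/2-\arg z$, we have the Fourier series
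$$\ln\Big|\frac{s+\bar z}{s-z}\Big|=2\sum_{k\ge1}\frac{\rho^k}{k}\sin ka\,\sin ka'.$$
Integrating against $da'/2\pi$ over $(0,\pi)$ gives $g(s)$. Since $\mathbb E\ln|s-Z|=\ln\max(|s|,1)$, we obtain
$$\mathbb E\ln|s-\lambda_j|=\ln\max(|s|,\omega_j)+g(s/\omega_j).\tag{6}$$

Average (6) over the circle $|s|=\omega_i$. By (4), for all $i,j$,
$$\mathbb E\ln\max(|\lambda_j|,\omega_i)=\ln\max(\omega_i,\omega_j)+\frac2{\pi^2}\chi\Big(\frac{\min(\omega_i,\omega_j)}{\max(\omega_i,\omega_j)}\Big).\tag{7}$$
For $i\ne j$, this also equals $\mathbb E\ln|\lambda_i-\lambda_j|$, by (6) and $g(\lambda_j/\omega_i)=0$. Substitute into (3). The terms $\ln\omega_j$ cancel, the pairs $i\neq j$ leave $E-2E$, and the diagonal leaves $-2\beta m$. This proves 1).

For 2), we may assume that the $s_i$ are distinct. Let $M_{ij}=\omega_j/(s_i-\lambda_j)$. Cauchy's determinant formula reads
$$|\det M|=\prod_j\omega_j\cdot\frac{\prod_{i<j}|s_i-s_j|\,|\lambda_i-\lambda_j|}{\prod_{i,j}|s_i-\lambda_j|}.$$
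Taking expected logarithms and using (3), (6) and (7) gives the identity
$$\ln\Phi(s_1,\dots,s_m)=-E+\sum_{i,j}g(s_i/\omega_j)+\mathbb E\ln|\det M|.$$
Finally, $|\det M|^{1/2}\le\prod_j\sum_i|s_i/\omega_j-\Lambda_j|^{-1/2}$. Jensen's inequality and (5) yield $\mathbb E\ln|\det M|\le2m\ln(Cm)$. ∎

Let $(A,B)$ be the matrices of the chain of $n$ integrators, and let $\alpha=\omega_1/n$.

**Proposition 1.** *For log-convex bounds, there exist $P\succ0$ and a row vector $K$ such that*
$$(A+BK)^TP+P(A+BK)\preceq-2\alpha P,\qquad (P^{-1})_{ii}\le\bar x_i^2,\tag{8}$$
*and the ellipsoid $\{x^TPx<1\}\subset\mathcal X$ fills at least a fraction $(4n)^{-n}e^{-E}$ of $\mathcal X$.*

*Proof.* Since $2\beta<1/4$, Lemma 2 provides poles with $\operatorname{Re}\lambda_j\le0$ and $\Phi\ge e^{-E-m/4}$. Shift all of them by $-\alpha$. Their differences are unchanged, and each weight is divided by at most $(1+1/n)^m<e$. Thus $\Phi\ge e^{-E-5m/4}$ after the shift.

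Add a real pole $\lambda_n\le-\alpha$ and set $v_j=w(\lambda_j)(1,\lambda_j,\dots,\lambda_j^{n-1})^T$ for $j\le n$. As $\lambda_n\to-\infty$, the vector $v_n$ tends to $\pm(0,\dots,0,\bar x_n)^T$. Since $e^{5/4}<4$, we can fix $\lambda_n$ so that
$$|\det[v_1\cdots v_n]|\ge4^{-n}e^{-E}\bar x_1\cdots\bar x_n.$$

We have $Av_j+Bu_j=\lambda_jv_j$ with $u_j=w(\lambda_j)\lambda_j^n$. Define
$$\Sigma=\frac1n\sum_j\operatorname{Re}(v_jv_j^*),\qquad P=\Sigma^{-1},\qquad K=\frac1n\sum_j\operatorname{Re}(u_jv_j^*)\,P.$$
Then $\Sigma_{ii}\le\bar x_i^2$, and
$$(A+BK)\Sigma+\Sigma(A+BK)^T=\frac2n\sum_j\operatorname{Re}\lambda_j\,\operatorname{Re}(v_jv_j^*)\preceq-2\alpha\Sigma.$$
This proves (8).

The matrix $\Sigma$ is the average of $\frac1n\sum_jv_jv_j^*$ and its complex conjugate. Concavity of $\ln\det$ therefore gives $\det\Sigma\ge n^{-n}|\det[v_1\cdots v_n]|^2$. The unit ball has volume at least $(2/\sqrt n)^n$, and the volume bound follows. ∎

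### B. Converse Analysis

**Theorem 1.** *Consider (1) under Assumption 1, with log-convex bounds. Then*
$$E-Cn\ln n\ \le\ H\ \le\ E+n\ln(4n).\tag{9}$$
*In particular, equal bounds give $\phi=\exp(-\beta n^2+O(n\ln n))$.*

*Proof.* The feedback $u=(Kx-f-F-d)/b$ makes the ellipsoid of Proposition 1 invariant, which proves the right inequality. For the left one, we show that every point of $\mathcal K$ is a superposition of modes on which $g$ is small.

*1st Step: modal representation.* Let $y$ be admissible, with initial vector $\xi$. For $\operatorname{Re}s>0$ and $j\le n$, put
$$R_j(s)=s^{1-j}\int_0^\infty e^{-st}y^{(j-1)}(t)\,dt.$$
Integration by parts gives $R_j-R_{j+1}=\xi_js^{-j}$ for $j\le m$. Set $\omega_0=\omega_1/m$, $\omega_n=m\omega_m$ and $\epsilon=m^{-2}$. The equality case for $w$ gives
$$|R_j(s)|\le\frac{w(s)}{\operatorname{Re}s}\quad(\omega_{j-1}\le|s|\le\omega_j),\qquad |\xi_js^{-j}|\le\frac{w(s)}{|s|}\quad(|s|=\omega_j).\tag{10}$$

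With $v(s)=(1,s,\dots,s^{m-1})^T$, the residue theorem yields
$$\xi=\frac1{2\pi\mathrm i}\sum_{j=1}^m\oint_{|s|=\omega_j}v(s)\,\xi_js^{-j}\,ds.$$
For $0\le j\le n$, let $\Gamma_j$ be the counterclockwise arc $|s|=\omega_j$, $|\arg s|\le\pi/2-\epsilon$. The part of the above sum carried by these arcs is
$$\sum_{j=1}^m\int_{\Gamma_j}v\,(R_j-R_{j+1})=\int_{\Gamma_0}vR_1+\sum_{j=1}^n\Big(\int_{\Gamma_j}-\int_{\Gamma_{j-1}}\Big)vR_j-\int_{\Gamma_n}vR_n.$$
By Cauchy's theorem, each difference in parentheses can be replaced by integrals along the two radial segments $\arg s=\pm(\pi/2-\epsilon)$, $\omega_{j-1}\le|s|\le\omega_j$.

On these segments and on $\Gamma_0\cup\Gamma_n$, we have $\operatorname{Re}s\ge|s|\sin\epsilon$. Hence (10) gives
$$\xi=\int w(s)v(s)\,d\nu(s),\qquad \|\nu\|\le m+\frac{1+\ln(m^2\omega_m/\omega_1)}{\sin\epsilon}.\tag{11}$$
Here $\nu$ is a complex measure of total variation $\|\nu\|$, supported on
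$$\Gamma=\{|\arg s|\ge\pi/2-\epsilon\}\cup\Gamma_0\cup\Gamma_n.$$

*2nd Step: determinant bound.* We claim that $g(s/\omega_j)\le2/m$ for $s\in\Gamma$ and $1\le j\le m$. On $\Gamma_0\cup\Gamma_n$, this follows from $\rho\le1/m$ in (4). Elsewhere on $\Gamma$, either $g=0$, or $|\sin ka|\le\sqrt{k\epsilon}$ and so
$$g\le\frac{2}{\pi m}\sum_{k\text{ odd}}k^{-3/2}\le\frac2m.$$
Lemma 2 now gives $\Phi\le e^{-E}(Cm)^{2m}$ on $\Gamma^m$.

Apply (11) to $m$ points of $\mathcal K$ and expand their determinant multilinearly. Its normalized modulus is at most $\prod_j\|\nu_j\|\cdot\sup_{\Gamma^m}\Phi$. Since $\phi\le\Delta$,
$$H\ge E-Cm\ln\big(2m+\ln(\omega_m/\omega_1)\big).\tag{12}$$

*3rd Step: removal of large gaps.* Cut $\{1,\dots,m\}$ into blocks wherever $\omega_{j+1}>m\omega_j$. Pairs from different blocks contribute at most $m$ to $E$ in total. Within a block, the logarithm of the ratio of the extreme frequencies is at most $m\ln m$. Thus, for a block of length $\ell$, the error term in (12) is at most $C\ell\ln(2m)$. Summing by Lemma 1 proves (9).

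For equal bounds, $E=\beta m(m-1)$, which gives the last assertion. ∎

*Remark 2*: The conditions (8) are linear matrix inequalities in $\Sigma=P^{-1}$ and $K\Sigma$. Maximizing $\ln\det\Sigma$ under them is a convex problem [14]. By Proposition 1 and Theorem 1, its solution is within a factor $e^{Cn\ln n}$ of the whole viable set in volume.

## IV. Arbitrary Bounds

The error in (9) exceeds $E$ when the frequencies are well separated. This section removes both that error and the log-convexity assumption, at the price of constant factors.

### A. Superposition of Stopping Maneuvers

**Proposition 2.** *For log-convex bounds, $H\le354\,S$.*

*Proof.* For $k\le m$, put
$$L_k=\sum_{j<k}\frac{\omega_j}{\omega_k},\qquad U_k=\sum_{j>k}\frac{\omega_k}{\omega_j},\qquad N_k=L_k+U_k,$$
so that $\sum_kN_k=2S$. A hat denotes the Laplace transform.

*1st Step: high-pass responses.* Define $h_k$ by $\hat h_k(s)=s^{-1}\prod_{j\le k}s/(s+\omega_j)$. Let $J(\tau)=J_0(2\sqrt\tau)$, where $J_0$ is the Bessel function. We use two standard facts: $|J^{(l)}|\le1/l!$ on $[0,\infty)$, and $t\mapsto J(Xt)$ has transform $s^{-1}e^{-X/s}$.

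Let $X$ be a sum of independent exponential variables with means $\omega_1,\dots,\omega_k$. Comparing transforms shows that $h_k(t)=\mathbb EJ(Xt)$. Therefore
$$|h_k|\le1,\qquad |h_k^{(l)}|\le\frac{\mathbb EX^l}{l!}\le(2\omega_k)^l\,\mathbb Ee^{X/(2\omega_k)}\le2e^{L_k}(2\omega_k)^l.\tag{13}$$
The last step uses $(1-\tau/2)^{-1}\le e^\tau$ on $[0,1]$. Let $\tilde h_k$ be defined in the same way with the frequency $\omega_k$ taken twice. It satisfies the derivative bound in (13) with $4e^{L_k}$ in place of $2e^{L_k}$.

*2nd Step: one maneuver per coordinate.* Let $\psi_k(t)=(1+\omega_kt)e^{-\omega_kt}$, so that $\|\psi_k\|_1=2/\omega_k$ and $\|\dot\psi_k\|_1=1$. Define $y_k$ and $Y_{ik}$ by
$$\hat y_k=\bar x_k\hat\psi_k\prod_{j<k}\frac1{s+\omega_j},\qquad Y_{ik}=\frac{y_k^{(i-1)}}{\bar x_i}.$$
Then $Y_{ik}(0)=0$ for $i<k$, and $Y_{kk}(0)=1$. The transforms give
$$\hat Y_{ik}=\omega_i\hat h_i\hat\psi_k\prod_{i<j<k}\frac{\omega_j}{s+\omega_j}\quad(i<k),\qquad Y_{kk}=\psi_k-\sum_{j<k}\omega_j\,\psi_k*h_j=2h_k-\tilde h_k.$$
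Moreover, $Y_{k+l,k}=Y_{kk}^{(l)}/(\omega_k\cdots\omega_{k+l-1})$. Each factor $\omega_j/(s+\omega_j)$ is the transform of a probability density. Hence (13) yields
$$\begin{aligned}
|Y_{ik}|&\le2\omega_i/\omega_k&&(i<k),\\
|Y_{kk}|&\le\psi_k(t)+2L_k,\\
|Y_{k+1,k}|&\le\omega_kte^{-\omega_kt}+2L_k,\\
|Y_{k+1+l,k}|&\le16e^{L_k}\prod_{j=k+1}^{k+l}\frac{2\omega_k}{\omega_j}\le16e^{N_k}\frac{(2N_k)^l}{l!}&&(l\ge1).
\end{aligned}\tag{14}$$

*3rd Step: amplitudes.* Put $\mu_k=e^{-101N_k}$. For $i\le n$, define
$$\theta_i=2N_i\mu_i+3N_{i-1}\mu_{i-1}+2\sum_{k>i}\frac{\omega_i}{\omega_k}\mu_k+16\sum_{l\ge1}e^{-100N_{i-1-l}}\frac{(2N_{i-1-l})^l}{l!}.$$
Here and below, terms with an index outside $\{1,\dots,m\}$ are omitted.

Since $e^{-100N}N^l/l!\le100^{-l}$, the first two terms total at most $0.05$, and the last is at most $16/49$. For the third, let $\Omega_k=\sum_{j\le k}\omega_j$. Then
$$\frac{\mu_k}{\omega_k}=L_k(1+L_k)\mu_k\Big(\frac1{\Omega_{k-1}}-\frac1{\Omega_k}\Big)\le\frac1{100}\Big(\frac1{\Omega_{k-1}}-\frac1{\Omega_k}\Big),$$
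so that term telescopes to at most $0.02$. Thus $\theta_i<1/2$. Using $e^{-100N}(e^{2N}-1)\le2N$, we also get
$$\sum_i\theta_i\le4S+6S+2S+64S=76S.$$

By (14), for every $i\le n$ and $t\ge0$,
$$\sum_k(1-\theta_k)\mu_k|Y_{ik}(t)|\le(1-\theta_i)\psi_i(t)+\theta_i+\mu_{i-1}\big(\omega_{i-1}te^{-\omega_{i-1}t}-3U_{i-1}\big).$$
If $i\le m$ and $\omega_it\le3$, the last term is nonpositive, so the right side is at most $1$. Otherwise $\psi_i(t)<1/5$ or that term is absent, and the right side is at most $(1-\theta_i)/5+\theta_i+1/e<1$.

Consequently, $\sum_kt_k(1-\theta_k)\mu_ky_k$ is admissible whenever all $|t_k|\le1$. The matrix $[Y_{ik}(0)]_{i,k\le m}$ is triangular with unit diagonal, so $\phi\ge\prod_k(1-\theta_k)\mu_k$. It follows that $H\le2\cdot76S+202S=354S$. ∎

### B. Two-Sided Estimate

Call a block $I=\{p,\dots,p+\ell-1\}$ *tight* if $\eta_p=\eta_{p+\ell}=0$. The minimal tight blocks, called *cells*, partition $\{1,\dots,m\}$. The frequency is constant on each cell. Write $D_I=\sum_{i\in I}\eta_i$.

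**Lemma 3.** *Every tight block of length $\ell$ satisfies $H_I\ge D_I-\frac32\ell\ln(2\ell)$.*

*Proof.* By Lemma 1, it suffices to treat a cell. Rescale so that $\underline x_i=1$ for $p\le i\le p+\ell$. Admissible functions for the cell then satisfy $|y|,|y^{(\ell)}|\le1$.

The $k$th difference of $y$ with step $2$ is at most $2^k$ in modulus. Hence every interval of length $2k$ contains a point where $|y^{(k)}|\le1$. This gives $\|y^{(k)}\|_\infty\le1+2k\|y^{(k+1)}\|_\infty$, and by induction $\|y^{(\ell-j)}\|_\infty\le(2\ell)^j$.

Let $\tilde y$ be another admissible function, and put $\varphi=\tilde ye^{-t/(2\ell^2)}$. Leibniz's rule gives $|\varphi^{(\ell)}|\le(1+1/\ell)^\ell e^{-t/(2\ell^2)}$. Integrating by parts,
$$\Big|\sum_{k<\ell}(-1)^ky^{(\ell-1-k)}(0)\varphi^{(k)}(0)\Big|=\Big|\int_0^\infty\big(y^{(\ell)}\varphi-(-1)^\ell y\varphi^{(\ell)}\big)dt\Big|\le8\ell^2.$$
The sum on the left is a bilinear form $\xi^TG\tilde\xi$ in the two initial vectors, with $|\det G|=1$. For any square matrix $\Xi$ with columns in $\mathcal K_I$, we obtain
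$$(\det\Xi)^2=|\det(\Xi^TG\Xi)|\le\ell!\,(8\ell^2)^\ell\le(2\ell)^{3\ell}.$$
Since $\prod_{i\in I}\bar x_i=e^{D_I}$, part 2) of Lemma 1 completes the proof. ∎

We also use the following consequence of Gorny's inequality [8]. On the half-line, for $0<k<l$,
$$\|y^{(k)}\|_\infty\le C^{\,l}\,\|y\|_\infty^{1-k/l}\,\|y^{(l)}\|_\infty^{k/l}.\tag{15}$$

**Theorem 2.** *Consider (1) under Assumption 1. For every $n\ge2$ and all positive bounds $\bar x_1,\dots,\bar x_n$,*
$$c\,(D+S)\ \le\ H\ \le\ D+354\,S.\tag{16}$$

*Proof.* Functions admissible for $\underline x$ are admissible for $\bar x$, and the volumes of the two boxes differ by the factor $e^D$. Proposition 2 therefore gives the upper bound. We prove the lower bound in three steps.

*1st Step: pairs.* Let $\varepsilon_i=\bar x_{i+1}^2/(\bar x_i\bar x_{i+2})$. Before $x_{i+1}$ can vanish, $x_i$ must move by at least $x_{i+1}(0)^2/(2\bar x_{i+2})$. In the normalized square $[-1,1]^2$, this excludes the region
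$$\{\xi_2>0,\ \xi_1+\varepsilon_i\xi_2^2/2>1\}$$
and its negative. Together they fill at least a fraction $\min(1,\varepsilon_i)/12$ of the square. Apply Lemma 1 to the blocks $\{i,i+1\}$, separately for even and odd $i$. This gives
$$T:=\sum_{i\le n-2}\min(1,\varepsilon_i)\le24H.\tag{17}$$

*2nd Step: long blocks of comparable frequencies.* We show that there are absolute constants $c_1>0$ and $\ell_0$ such that
$$H_I\ge c_1\ell^2\tag{18}$$
for every tight block of length $\ell\ge\ell_0$ whose frequencies differ by a factor of at most $2$.

Let $\delta>0$ be a small absolute constant, fixed below. If $D_I\ge\delta^2\ell^2$, then (18) follows from Lemma 3 for large $\ell$.

Otherwise, fewer than $\delta\ell$ indices have $\eta_i>\delta\ell$. Each of them lies between two indices $i'<i<i''$ in $\{p,\dots,p+\ell\}$ with $\eta_{i'},\eta_{i''}\le\delta\ell$ and $i''-i'\le\delta\ell+1$. The geometric interpolation of $\underline x_{i'}$ and $\underline x_{i''}$ at $i$ is at most $2^{i-i'}\underline x_i$.

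By (15), every admissible function of the block therefore obeys the bounds $C^{\delta\ell+1}\underline x_i$. So $\mathcal K_I$ lies in a $C^{\delta\ell+1}$-fold dilate of the corresponding set for $\underline x$. Theorem 1, applied to $\underline x$ with $\chi(1/2)\ge1/2$, gives
$$H_I\ge\frac1{\pi^2}\binom\ell2-C\ell\ln(2\ell)-C\ell(\delta\ell+1).$$
Choosing $\delta$ small and then $\ell_0$ large proves (18).

*3rd Step: summation.* Let $Q$ be the sum of the squared lengths of all cells of length at least $2$. Each such cell contains a pair $\{i,i+1\}$ with $\varepsilon_i\ge1$, found by letting $i+1$ maximize $\eta$ on the cell. There are thus at most $T$ such cells. Treating the long ones by (18), we get
$$Q\le\ell_0^2T+H/c_1\le CH.$$
Cells of length $1$ have $D_I=0$. Lemma 3 then gives $D\le H+\frac32Q\le CH$.

It remains to bound $S$. If $\{i\}$ and $\{i+1\}$ are both cells, then $\omega_i/\omega_{i+1}=\varepsilon_i\le1$. There are at most $Q$ other consecutive pairs. Hence
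$$\sum_i\omega_i/\omega_{i+1}\le T+Q\le CH.$$

Each nonempty class $\{i:2^l\le\omega_i<2^{l+1}\}$, $l\in\mathbb Z$, is a tight block. Let $n_l$ be its size, and put $n_l'=n_l$ if $n_l\ge\ell_0$ and $n_l'=0$ otherwise. By (18), $\sum_l(n_l')^2\le H/c_1$. If $i+1$ belongs to class $l$, then
$$\sum_{j>i}\frac{\omega_{i+1}}{\omega_j}\le\sum_{k\ge0}2^{1-k}n_{l+k}\le4\ell_0+\sum_{k\ge0}2^{1-k}n'_{l+k}.$$
Multiply by $\omega_i/\omega_{i+1}\le1$ and sum over $i$. Since $n_ln'_{l+k}\le(n_l')^2+(n'_{l+k})^2$, we obtain
$$S\le4\ell_0(T+Q)+8\sum_l(n_l')^2\le CH.\qquad∎$$

**Corollary 1.** *Let $n\ge3$. If $\phi\ge1/2$, then $\omega_m/\omega_1\ge(cn)^{n-2}$. Conversely, log-convex bounds with $\omega_{i+1}/\omega_i=600n$ for all $i$ have $\phi\ge1/2$.*

*Proof.* If $\phi\ge1/2$, then $S\le C$ by (16). The arithmetic–geometric mean inequality, applied to the ratios $\omega_i/\omega_{i+1}$, gives $\omega_1/\omega_m\le(S/(n-2))^{n-2}$. For the converse, $S\le n/(600n-1)$, so $354S<\ln2$. ∎

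*Remark 3*: For $n=2$ we have $D=S=0$, so the whole box is viable, in agreement with the setting of [1]. By (17), this fails for every box of order $n\ge3$. A fixed separation $\omega_{i+1}/\omega_i=q>1$ of log-convex bounds still gives $\phi=e^{-\Theta(n)}$, with constants depending on $q$.

## V. Consequences for Lyapunov-Based MPC

### A. Contractive Constraint

Let the bounds be log-convex, and take $P,K,\alpha$ from Proposition 1.

*Assumption 2*: The state is measured. The reference $r$ is $\mathcal C^n$ with $r^{(n)}$ bounded, and $|r^{(i-1)}|\le(1-\varrho)\bar x_i$ for all $i\le n$ and some $\varrho\in(0,1]$.

Let $z=x-(r,\dots,r^{(n-1)})^T$, and define
$$V=-\frac12\ln\Big(1-\frac{z^TPz}{\varrho^2}\Big),\qquad \sigma=\frac{B^TPz}{\varrho^2-z^TPz},\qquad u_L=u_0-k_c\sigma,$$
where $k_c>0$ and $u_0$ is any bounded measurable signal. For example, $u_0$ may be a certainty-equivalence input built from projected estimates of $b$, $F$ and $d$, as in [1].

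Following [1], we require that $\dot V$ be no larger under the applied input than under $u_L$. Since $b>0$, this is the linear constraint
$$\sigma\,(u-u_L)\le0,\tag{19}$$
which involves no unknown quantity.

**Theorem 3.** *Consider (1) with log-convex bounds under Assumptions 1 and 2. Suppose that $z(0)^TPz(0)<\varrho^2$, and that (19) holds at almost every time at which $V$ is defined. Let $\bar W$ be a bound on*
$$W=f+F+d+bu_0-r^{(n)}-Kz$$
*for $x\in\mathcal X$. It need not be known to the controller. Then:*

1. *$x(t)\in\mathcal X$ for all $t\ge0$, and the feasible input $u_L$ remains bounded.*
2. *$\limsup_{t\to\infty}|z_i(t)|\le\varrho\bar x_i\bar W/(2\sqrt{\alpha bk_c})$ for every $i$.*
3. *The admitted initial states fill at least a fraction $\varrho^ne^{-Cn\ln n}\phi$ of $\mathcal X$.*

*Proof.* While $z^TPz<\varrho^2$, (8) gives $|z_i|<\varrho\bar x_i$, so $x\in\mathcal X$. In this region,
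$$\frac{z^TPz}{\varrho^2}\le2V\le\frac{z^TPz}{\varrho^2-z^TPz}.$$
The error obeys $\dot z=(A+BK)z+B\,(W+b(u-u_0))$. By (8) and (19),
$$\dot V\le-2\alpha V+|\sigma|\bar W-bk_c\sigma^2\le-2\alpha V+\frac{\bar W^2}{4bk_c}.$$
Hence $V(t)\le e^{-2\alpha t}V(0)+\bar W^2/(8\alpha bk_c)$. The error thus stays in a compact subset of the ellipsoid, which proves 1). Item 2) follows from $z_i^2\le\bar x_i^2z^TPz\le2\varrho^2\bar x_i^2V$. Item 3) follows from Proposition 1 and Theorem 1. ∎

*Remark 4*: Theorem 3 does not depend on the cost, the horizon or the prediction model of the MPC. It assumes that (19) is enforced in continuous time and that the input has no hard limit. No sampled-data claim is made.

### B. Limitation of iBLF Backstepping

Consider the unit box $\bar x_i=1$ and the reference $r\equiv0$. The higher-order extension of the design in [1] uses virtual controls $a_i(x_1,\dots,x_i)$ with $a_i(0)=0$ and $a_0=0$, together with the functionals
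$$V_i=\int_0^{x_i-a_{i-1}}\frac{\tau\,d\tau}{1-(\tau+a_{i-1})^2}.$$
For a level $\bar V>0$, define recursively
$$\mathcal S_i=\{(x_1,\dots,x_i):\ (x_1,\dots,x_{i-1})\in\mathcal S_{i-1},\ |x_i|<1,\ V_1+\dots+V_i\le\bar V\},$$
where the first condition is omitted for $i=1$. The level is *feasible* if, for each $i<n$, the function $a_i$ is continuous and satisfies $|a_i|<1$ on $\mathcal S_i$. This is the kind of condition that the offline checks of [2], [3] verify.

**Theorem 4.** *There is an absolute $n_0$ such that the following holds for $n\ge n_0$ in the above setting, under Assumption 1. For any virtual controls and any feasible level with $\mathcal S_n\subset\mathcal V$:*

1. *Every state in $\mathcal S_n$ has $|x_1|\le e^{-0.147n}$.*
2. *$\mathcal S_n$ fills at most a fraction $e^{-0.147n^2}$ of $\mathcal X$.*

*Proof.* Put $\rho=(1-e^{-2\bar V})^{1/2}$ and $k=\lfloor m/2\rfloor$. For $k<j\le m$, consider the state with
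$$x_1=\dots=x_{j-1}=0,\qquad x_j=\rho,\qquad x_{i+1}=a_i(x_1,\dots,x_i)\quad(i\ge j).$$
There $V_j=\bar V$ and all other $V_i$ vanish, so the state belongs to $\mathcal S_n$. Its first $m$ coordinates form a point $\xi^j\in\mathcal K$.

The half disc $\{|s|\le1,\operatorname{Re}s\le0\}$ has logarithmic capacity $\gamma=4/3^{3/2}$, and the $k$th diameter of a compact set is at least its capacity [12, Ch. 5]. The half disc therefore contains points $s_1,\dots,s_k$ with
$$\prod_{i<j}|s_i-s_j|\ge\gamma^{k(k-1)/2}.$$
The real and imaginary parts of $e^{s_jt}$ are admissible. By multilinearity, some choice among them gives $\xi^1,\dots,\xi^k\in\mathcal K$ whose first $k$ coordinates have determinant of modulus at least $2^{-k}\gamma^{k(k-1)/2}$.

The matrix $[\xi^1\cdots\xi^m]$ is block triangular. Lemma 1 and Theorem 1 imply
$$2^{-k}\gamma^{k(k-1)/2}\rho^{m-k}\le m!\,\phi\le e^{-\beta n^2+Cn\ln n}.$$
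Consequently,
$$\ln\rho\le-\Big(2\beta+\frac14\ln\gamma\Big)n+C\ln n,\qquad 2\beta+\frac14\ln\gamma=0.1477\ldots$$
For large $n$, this gives $\sqrt{2\bar V}\le2\rho\le e^{-0.147n}$.

Finally, $V_i\ge(x_i-a_{i-1})^2/2$, so $|x_i-a_{i-1}|\le\sqrt{2\bar V}$ on $\mathcal S_n$. The case $i=1$ proves 1). Integrating successively over $x_n,\dots,x_1$ proves 2). ∎

*Remark 5*: Every rest state $(x_1,0,\dots,0)$ in the box is viable. Yet no tuning places it in such a certified sublevel set once $|x_1|>e^{-0.147n}$. For large $n$, the set admitted by Theorem 3 with $\varrho=1$ is larger in volume by a factor of at least $e^{0.04n^2}$. Theorem 4 concerns this certificate only. It does not cover weighted sums of the $V_i$, and the closed loop may be safe outside $\mathcal S_n$.

## VI. Conclusions

The whole-box guarantee stated for second-order RALMPC has no counterpart in any higher order, under any controller. For canonical-form plants with symmetric state bounds, the loss $-\ln\phi$ is comparable to $D+S$ in every order. For log-convex bounds it equals $E+O(n\ln n)$, and a continuous-time contractive constraint attains this value under matched uncertainty. The absolute constants have not been optimized, so the sharp estimate is informative mainly at large order. The sharp leading term for bounds that are not log-convex remains open.
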